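# A Compact Semidefinite Reformulation of the Piecewise Linear Approximation for Network Dynamic Pricing under Linear Independent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** For network dynamic pricing with continuous prices and linear independent demand, Ke, Zhang, and Zheng (2019) showed that the affine approximate linear program (ALP) is equivalent to a compact second order cone program (SOCP). They left the stronger separable piecewise linear approximation open. In the same model, we show that this ALP is equivalent to a semidefinite program (SDP) of size polynomial in the capacities and the numbers of resources, products, and periods. The equivalence also holds for concave approximations with any prescribed breakpoints, which include the affine case. The move to semidefinite constraints cannot be avoided by using more second order cones of any dimension, unless there are exponentially many. For one product that uses resources with capacities $c_1,\dots,c_m$ over at least three periods, every exact second order cone description of the ALP's feasible region needs at least $\prod_i c_i$ cones. One matrix inequality of order $2+\sum_i c_i$ per period suffices. We also obtain a compact SDP for piecewise linear independent demand and a compact concave program for general independent demand.

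*Key words:* network revenue management, dynamic pricing, approximate linear programs, semidefinite programs, second order cone programs

## 1. Introduction

In network revenue management, a firm sells products that draw on shared, perishable resources. Under capacity control it decides which products to offer at fixed fares, and under dynamic pricing it chooses the fares. Both problems are dynamic programs with exponentially many states. Since Adelman (2007), a standard remedy has been to restrict the value function to the span of a few basis functions. The resulting approximate linear program (ALP) gives bid prices and an upper bound on revenue. It still has one constraint for every state and action, so it is useful to have an equivalent program of small size.

For capacity control with independent demand, such programs are known. Tong and Topaloglu (2014) reduce the affine ALP. Vossen and Zhang (2015) and Kunnumkal and Talluri (2016) reduce the separable piecewise linear ALP, whose bid prices depend on remaining inventory. Zhang et al. (2022) and Laumer and Barz (2023) study reductions for further approximations. These reductions are linear programs for finite action sets.

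With continuous prices the ALP is semi-infinite. Ke et al. (2019) show that, under linear independent demand, the affine ALP is equivalent to a compact second order cone program (SOCP). To our knowledge, this is the strongest approximation for which a compact exact reformulation with continuous prices was known. They also prove that the affine bound is within a factor $1+1/\min_i c_i$ of the deterministic bound, so it gains little when capacities are large. They name piecewise linear approximations, piecewise linear demand, and general demand functions as directions for future work.

This paper addresses all three directions for independent demand.

1. **A compact SDP (Proposition 3, the main result).** Under linear independent demand, the separable piecewise linear ALP is equivalent to a semidefinite program (SDP) with one matrix inequality per product and period. The order of the matrix is two plus the *sum* of the capacities of the resources that the product uses.
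2. **Limits of SOCPs (Propositions 4 and 5).** There is also an exact SOCP, whose number of cones per product and period is the *product* of those capacities. On a family of single-product instances, any exact second order cone description of the ALP's feasible region needs at least that many cones.
3. **Other demand functions (Propositions 6 and 7).** Piecewise linear demand and price bounds also lead to a compact SDP. General independent demand leads to a linearly constrained concave program whose size does not depend on the price set.

Concave separable approximations go back to Farias and Van Roy (2007), and coarse inventory breakpoints to Meissner and Strauss (2012). Like Vossen and Zhang (2015) and Ke et al. (2019), we aggregate the dual variables of the ALP. We undo the aggregation by driving all inventories with one uniform random variable, which is the coupling behind the extension of Lovász (1983). The new difficulty is that a product's price varies with the joint inventory of its resources. We show that its revenue is governed by a convex envelope in the plane, and that one matrix inequality controls this envelope.

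That matrix inequality is a standard moment constraint combined with the inequalities of McCormick (1976). The McCormick inequalities alone are exact for submodular binary quadratic minimization (Padberg 1989). For continuous submodular quadratics on a box, Burer et al. (2026) show that a closely related SDP is exact up to dimension three and can fail in dimension four. Our setting has one continuous variable per product and arbitrarily many binary variables.

Our lower bound starts from the factorization approach of Gouveia et al. (2013). Fawzi and Parrilo (2013) and Fawzi (2019) obtain lower bounds for SOCP formulations of other sets from the zero patterns of slack matrices. We instead expand dual certificates at a generic point, an idea used by Scheiderer (2018), and then apply a rank argument.

Section 2 states the model. Section 3 develops a general reduction, and Section 4 derives the SDP. Section 5 studies SOCP formulations, Section 6 treats other demand functions, and Section 7 concludes. Two proofs appear in the Appendix.

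## 2. Problem Formulation

We use the model of Ke et al. (2019) with independent demand. There are $m$ resources with positive integer capacities $\mathbf c=(c_1,\dots,c_m)$, $n$ products, and $T$ periods. Product $j$ uses one unit of each resource in a nonempty set $I_j$. Let $J_i=\{j:i\in I_j\}$.

If product $j$ has price $r$ in period $t$, it sells with probability $\lambda_{t,j}(r)$ and earns expected revenue $f_{t,j}(r)=r\lambda_{t,j}(r)$. Each price set includes a null price at which both quantities are zero. We assume that the set $\mathcal M_{t,j}$ of attainable pairs $(\lambda,f)$ is compact. At most one sale occurs per period, so $\sum_j\max_r\lambda_{t,j}(r)\le1$.

The state spaces are $\mathcal X_1=\{\mathbf c\}$ and $\mathcal X_t=\{\mathbf x\in\mathbb Z_+^m:\mathbf x\le\mathbf c\}$ for $t>1$. A price vector $\mathbf r$ belongs to $\mathcal R_t(\mathbf x)$ if $\lambda_{t,j}(r_j)=0$ whenever $x_i=0$ for some $i\in I_j$. Let $A^j$ be the incidence vector of $I_j$, and set $v_{T+1}=0$. The optimality equations are

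$$
v_t(\mathbf x)=v_{t+1}(\mathbf x)+\max_{\mathbf r\in\mathcal R_t(\mathbf x)}\sum_j\Big[f_{t,j}(r_j)-\lambda_{t,j}(r_j)\big(v_{t+1}(\mathbf x)-v_{t+1}(\mathbf x-A^j)\big)\Big].\tag{1}
$$

*Linear independent demand* is the case

$$
\lambda_{t,j}(r)=\alpha_{t,j}-\beta_{t,j}r,\qquad r\in[0,\alpha_{t,j}/\beta_{t,j}],\tag{2}
$$

with $\alpha_{t,j},\beta_{t,j}>0$. A sale probability $\lambda\in[0,\alpha_{t,j}]$ then earns $\lambda(\alpha_{t,j}-\lambda)/\beta_{t,j}$.

## 3. General Framework

This section does not assume (2). Section 3.1 defines the ALP, Section 3.2 gives a sufficient condition for an exact reduction, and Section 3.3 removes a concavity restriction.

### 3.1 Piecewise Linear Approximations

For each resource choose breakpoints $K_i\subseteq\{1,\dots,c_i\}$ with $c_i\in K_i$, and consider

$$
v_t(\mathbf x)\approx\theta_t-\sum_i\sum_{k\in K_i}U_{t,i,k}(k-x_i)^+,\tag{3}
$$

where $\theta_{T+1}=0$ and $U_{T+1}=0$. The marginal value of the $l$th unit of resource $i$ is $V_{t,i,l}=\sum_{k\in K_i,\,k\ge l}U_{t,i,k}$. Thus $U\ge0$ says that the approximation is nondecreasing and concave.

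Selling a unit of resource $i$ raises $(k-x_i)^+$ by $\mathbf 1\{x_i\le k\}$. The ALP is therefore

$$
\begin{aligned}
(\mathbf P)^K\qquad z^K=\inf_{\theta,\;U\ge0}\ &\theta_1\\
\text{s.t. }\ &\theta_t-\theta_{t+1}\ge\sum_jf_{t,j}(r_j)+\sum_{i,\,k\in K_i}\Big[(U_{t,i,k}-U_{t+1,i,k})(k-x_i)^+\\
&\qquad\qquad-U_{t+1,i,k}\mathbf 1\{x_i\le k\}\sum_{j\in J_i}\lambda_{t,j}(r_j)\Big],\quad\forall t,\ \mathbf x\in\mathcal X_t,\ \mathbf r\in\mathcal R_t(\mathbf x).
\end{aligned}\tag{4}
$$

Two versions without the restriction $U\ge0$ are of particular interest.

- With $K_i=\{c_i\}$ for all $i$, we obtain the *affine ALP*. Its value is denoted $z^A$.
- With $K_i=\{1,\dots,c_i\}$ for all $i$, (3) represents every separable function. We obtain the *separable piecewise linear ALP* $(\mathbf P)^S$, with value $z^S$.

Backward induction in (1) shows that every feasible approximation bounds the value function from above. Hence $v_1(\mathbf c)\le z^S\le z^A$.

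### 3.2 Aggregation and Equivalence

Think of a random state $X$ and random prices in period $t$. For $k\in K_i\cup\{0\}$, introduce variables with the following meanings:

$$
g_{t,i,k}=\mathbb E(k-X_i)^+,\quad y_{t,i,k}=\mathbb P(X_i\le k),\quad d_{t,j,i,k}=\mathbb E[\lambda_{t,j}\mathbf 1\{X_i\le k\}],\quad \rho_{t,j}=\mathbb Ef_{t,j}.
$$

By convention $g_{t,i,0}=0$ and $y_{t,i,c_i}=1$. For every $i\in I_j$, the variable $d_{t,j,i,c_i}$ is the same variable $\delta_{t,j}$, the expected sales of product $j$.

Let $k^-$ be the predecessor of $k$ in $K_i\cup\{0\}$. For $k\in K_i$ we require

$$
\begin{gathered}
0\le y_{t,i,k^-}\le y_{t,i,k},\\
(k-k^-)\,y_{t,i,k^-}\le g_{t,i,k}-g_{t,i,k^-}\le y_{t,i,k^-}+(k-k^--1)\,y_{t,i,k}.
\end{gathered}\tag{5}
$$

Since $\mathbb E(k-X_i)^+=\sum_{l=0}^{k-1}\mathbb P(X_i\le l)$, every distribution on $\{0,\dots,c_i\}$ satisfies (5). Conversely, every solution of (5) comes from a distribution: for $k^-<l<k$, set $\mathbb P(X_i\le l)=(g_{t,i,k}-g_{t,i,k^-}-y_{t,i,k^-})/(k-k^--1)$.

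Now fix $t$ and $j$ and suppress these indices. Let

$$
E_j=\{(i,k):i\in I_j,\ k\in K_i\cup\{0\},\ k<c_i\},\qquad N_j=|E_j|=\sum_{i\in I_j}|K_i|.
$$

We consider points $(y,d,\delta,\rho)$ with $y\in[0,1]^{E_j}$ and $d\in\mathbb R^{E_j}$. A state $\mathbf x\le\mathbf c$ and a price $r$ feasible in that state generate the *elementary point*

$$
y_{i,k}=\mathbf 1\{x_i\le k\},\qquad d=\lambda(r)y,\qquad\delta=\lambda(r),\qquad\rho=f(r).
$$

A *schedule* is a left-continuous price function $r(\omega)$ on $(0,1]$, with finitely many steps, such that $\lambda(r(\omega))$ is nondecreasing. It *supports* the point $(y,d,\delta,\rho)$ if

$$
\int_0^{y_e}\lambda(r(\omega))\,d\omega\le d_e\quad(e\in E_j),\qquad\int_0^1\lambda(r(\omega))\,d\omega=\delta,\qquad\int_0^1f(r(\omega))\,d\omega\ge\rho.\tag{6}
$$

**Lemma 1.** *Elementary points are supported. Convex combinations of supported points are supported.*

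*Proof.* A constant schedule supports an elementary point. Now take supported points indexed by $p$, with weights $w^p$. Compress the $p$th schedule to an interval of length $w^p$, concatenate the schedules, and sort the steps by sale probability.

The integrals over $(0,1]$ are the weighted averages of the original ones. Before sorting, the compressed initial segments of lengths $w^py_e^p$ form a set of measure $\sum_pw^py_e^p$. On this set $\lambda$ integrates to at most $\sum_pw^pd_e^p$. After sorting, the initial segment of the same measure has no larger an integral. ∎

Call a set $C_{t,j}$ of points *admissible* if:

- it is convex and contains all elementary points; and
- each of its points is supported and has $d_{i,0}=0$ for all $i\in I_j$.

By Lemma 1, the convex hull of the elementary points is admissible. The definition also allows larger sets, which may have smaller descriptions. Given admissible sets, consider

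$$
\begin{aligned}
(\mathbf D)^K\qquad\sup\ &\sum_{t,j}\rho_{t,j}\\
\text{s.t. }\ &g_{t+1,i,k}\ge g_{t,i,k}+\sum_{j\in J_i}d_{t,j,i,k},\qquad\forall t<T,\ i,\ k\in K_i,
\end{aligned}\tag{7}
$$

together with (5), $g_1=0$, and $\big((y_{t,e})_{e\in E_j},d_{t,j},\delta_{t,j},\rho_{t,j}\big)\in C_{t,j}$ for all $t,j$. Let $S_t$ be the convex set of period-$t$ variables that satisfy all constraints other than (7).

**Lemma 2.** *Let $U\ge0$. Then $(\theta,U)$ satisfies the period-$t$ constraints (4) if and only if, everywhere on $S_t$,*

$$
\theta_t-\theta_{t+1}\ge\sum_j\rho_{t,j}+\sum_{i,\,k\in K_i}\Big[U_{t,i,k}\,g_{t,i,k}-U_{t+1,i,k}\Big(g_{t,i,k}+\sum_{j\in J_i}d_{t,j,i,k}\Big)\Big].\tag{8}
$$

*Proof.* Each feasible state–price pair generates a point of $S_t$ at which (8) is (4). This proves sufficiency.

For necessity, fix a point of $S_t$. Choose marginal distributions that realize $(g_t,y_t)$, and let $X_i(\omega)$ be their quantile functions. Then $X_i(\omega)\le k$ exactly when $\omega\le y_{t,i,k}$, for $k\in K_i\cup\{0\}$. If $t=1$, then $X(\omega)=\mathbf c$ because $g_1=0$.

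Choose a supporting schedule $r_j(\omega)$ for each product. Since $d_{t,j,i,0}=0$, its sale probability vanishes on $(0,y_{t,i,0}]$ for every $i\in I_j$. Hence $\mathbf r(\omega)\in\mathcal R_t(X(\omega))$. Integrate (4) at $(X(\omega),\mathbf r(\omega))$ over $\omega$. Using (6) and $U_{t+1}\ge0$ gives (8). ∎

**Proposition 1.** *For any admissible sets, $(\mathbf D)^K$ has value $z^K$. Optimal Lagrange multipliers for (7) exist. Any such multipliers are the components $U_2,\dots,U_T$ of an optimal solution of $(\mathbf P)^K$.*

*Proof.* Take feasible solutions of both programs and sum (8) over $t$. By (7) and $g_1=0$, we get $\theta_1\ge\sum_{t,j}\rho_{t,j}$.

The value of $(\mathbf D)^K$ is finite by (6). To satisfy (7) strictly, use null prices throughout. In period $t$, put probability $(t-1)/T$ on state $\mathbf 0$ and the rest on $\mathbf c$. This gives a point of $S_t$ with $d=0$ and $g_{t,i,k}=k(t-1)/T$.

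By the multiplier theorem for convex programs (Luenberger 1969, Section 8.3), there are multipliers $U_{t+1,i,k}\ge0$ for (7) such that the supremum of the Lagrangian over $\prod_tS_t$ equals the value of $(\mathbf D)^K$. Set $U_1=0$. The Lagrangian is then the sum over $t$ of the right sides of (8). Define $\theta_t-\theta_{t+1}$ as the supremum of the $t$th term over $S_t$. By Lemma 2, $(\theta,U)$ is feasible for $(\mathbf P)^K$, and $\theta_1$ equals the value of $(\mathbf D)^K$. ∎

### 3.3 Removing the Concavity Restriction

The next result has counterparts for capacity control (Kunnumkal and Talluri 2016) and for the affine pricing ALP (Ke et al. 2019).

**Proposition 2.** *If $K_i=\{1,\dots,c_i\}$ for all $i$, then $z^K=z^S$. If $K_i=\{c_i\}$ for all $i$, then $z^K=z^A$.*

*Proof.* In the first case, $z^S\le z^K$ is immediate. For the converse, fix a feasible solution of $(\mathbf D)^K$ with supporting schedules $r_{t,j}(\cdot)$. Define

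$$
H_{t,i}(q)=\sum_{j\in J_i}\int_0^q\lambda_{t,j}(r_{t,j}(\omega))\,d\omega .
$$

This function is nondecreasing and $1$-Lipschitz. Therefore, whenever $a'\le a$, $b'\le b$, and both $b-a$ and $b'-a'$ lie in $[0,1]$,

$$
a'+H_{t,i}(b'-a')\le a+H_{t,i}(b-a).\tag{9}
$$

Set $g_{t,i,c_i+1}=g_{t,i,c_i}+1$. Then (5) gives $y_{t,i,k}=g_{t,i,k+1}-g_{t,i,k}$ for $0\le k\le c_i$.

We construct random states $X_t$, starting from $X_1=\mathbf c$, such that $\tilde g_{t,i,k}:=\mathbb E(k-X_{t,i})^+\le g_{t,i,k}$ for all $i,k$. The coordinates of $X_t$ are the quantile functions of their marginals at a common uniform variable $\omega$, and we charge the prices $r_{t,j}(\omega)$. These prices are feasible because

$$
\mathbb P(X_{t,i}=0)=\tilde g_{t,i,1}\le g_{t,i,1}=y_{t,i,0}.
$$

Let $X_{t+1}$ have the same marginals as the state reached after this period. By (9), (6), and (7),

$$
\tilde g_{t+1,i,k}=\tilde g_{t,i,k}+H_{t,i}(\tilde g_{t,i,k+1}-\tilde g_{t,i,k})\le g_{t,i,k}+H_{t,i}(y_{t,i,k})\le g_{t+1,i,k}.
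$$

This completes the construction.

Let $\hat v$ be any feasible approximation in $(\mathbf P)^S$. The expectation of a separable function depends only on the marginals. Averaging the ALP constraints therefore gives

$$
\mathbb E\hat v_t(X_t)\ge\sum_j\rho_{t,j}+\mathbb E\hat v_{t+1}(X_{t+1}).
$$

Summing over $t$ and applying Proposition 1 yields $z^S\ge z^K$.

In the affine case, only the means need to be carried from one period to the next. Given $\tilde g_{t,i,c_i}\le g_{t,i,c_i}$, realize this value by mixing the marginal from Lemma 2 with a point mass at $c_i$. Again $\mathbb P(X_{t,i}=0)\le y_{t,i,0}$, and

$$
\tilde g_{t+1,i,c_i}=\tilde g_{t,i,c_i}+\sum_{j\in J_i}\delta_{t,j}\le g_{t+1,i,c_i}.
$$

The same summation gives $z^A\ge z^K$, and the reverse inequality is immediate. ∎

## 4. A Compact Semidefinite Programming Formulation

We now construct a small admissible set for linear demand. Section 4.1 proves the key inequality, and Section 4.2 states the main result.

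### 4.1 A Convex Envelope and a Matrix Inequality

Fix $t$ and $j$, and suppose the sale probability lies in an interval $[\underline\lambda,\overline\lambda]$. Elementary points satisfy

$$
\begin{gathered}
d_{i,0}=0\quad(i\in I_j),\\
0\le y_e\le1,\qquad\underline\lambda y_e\le d_e\le\overline\lambda y_e,\qquad\underline\lambda(1-y_e)\le\delta-d_e\le\overline\lambda(1-y_e)\quad(e\in E_j).
\end{gathered}\tag{10}
$$

Given any solution of (10), let $h$ be the greatest convex function on $[0,1]$ that lies on or below the points $(0,0)$, $(1,\delta)$, and $(y_e,d_e)$ for $e\in E_j$. Let $h'$ denote its left derivative.

**Lemma 3.** *We have $h(0)=0$, $h(1)=\delta$, and $\underline\lambda\le h'\le\overline\lambda$. Moreover,*

$$
h'(\omega)=b_0-\sum_{e\in E_j}b_e\mathbf 1\{\omega\le y_e\},\tag{11}
$$

*where each $b_e\ge0$, and $b_e>0$ only if $h(y_e)=d_e$.*

*Proof.* By (10), a listed point with first coordinate $0$ equals $(0,0)$, and one with first coordinate $1$ equals $(1,\delta)$. Also $\underline\lambda\le\delta\le\overline\lambda$. The function $h$ is piecewise linear, and its vertices are among the listed points.

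Its first slope is $\delta$ or some $d_e/y_e$, so it is at least $\underline\lambda$. Its last slope is $\delta$ or some $(\delta-d_e)/(1-y_e)$, so it is at most $\overline\lambda$. Let $b_0$ be the last slope. At each interior vertex, choose one index $e$ whose point is that vertex, and let $b_e$ be the jump in slope. Set all other $b_e$ to zero. ∎

Introduce a scalar $s$ and a symmetric matrix $Y$ indexed by $E_j$, subject to

$$
\begin{pmatrix}s&\delta&d^\top\\ \delta&1&y^\top\\ d&y&Y\end{pmatrix}\succeq0,\qquad Y_{e,e'}\le\min\{y_e,y_{e'}\}\quad(e,e'\in E_j).\tag{12}
$$

A solution of (12) need not consist of the moments of any distribution. The next lemma shows that $s$ nevertheless bounds the second moment of $h'$.

**Lemma 4.** *Constraints (10) and (12) imply $s\ge\int_0^1h'(\omega)^2\,d\omega$.*

*Proof.* Let $Q=\int_0^1(h')^2$ and $b=(b_e)_{e\in E_j}$. Substituting (11) for one factor of $h'$ gives

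$$
Q=b_0\delta-\sum_eb_eh(y_e)=b_0\delta-b^\top d.
$$

Substituting it for both factors, and using $b\ge0$, gives

$$
Q=b_0^2-2b_0b^\top y+\sum_{e,e'}b_eb_{e'}\min\{y_e,y_{e'}\}\ \ge\ b_0^2-2b_0b^\top y+b^\top Yb.
$$

Evaluate the quadratic form of the matrix in (12) at the vector $(1,-b_0,b)$:

$$
0\le s-2(b_0\delta-b^\top d)+(b_0^2-2b_0b^\top y+b^\top Yb)\le s-2Q+Q.\qquad∎
$$

### 4.2 The Reformulation

Under (2), take $[\underline\lambda,\overline\lambda]=[0,\alpha_{t,j}]$ and consider

$$
\begin{aligned}
(\mathbf D)^{SDP}\qquad\max\ &\sum_{t,j}\frac{\alpha_{t,j}\delta_{t,j}-s_{t,j}}{\beta_{t,j}}\\
\text{s.t. }\ &g_1=0,\ (5),\ (7),\\
&(10)\text{ and }(12)\text{ for every }t,j.
\end{aligned}
$$

The program has one matrix inequality of order $N_j+2$ for each $t,j$. It has $O\big(T\sum_i|K_i|+T\sum_jN_j^2\big)$ variables and linear constraints.

**Proposition 3.** *Assume linear independent demand. For every network and every choice of breakpoints, the following hold.*

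(i) *The value of $(\mathbf D)^{SDP}$ is $z^K$. In particular, it is $z^S$ when $K_i=\{1,\dots,c_i\}$ for all $i$, and it is $z^A$ when $K_i=\{c_i\}$ for all $i$.*

(ii) *Optimal multipliers of (7) exist and give an optimal solution of the corresponding ALP.*

(iii) *The feasible region of $(\mathbf P)^K$ is the projection of a system with polynomially many variables and linear constraints, and at most one matrix inequality, of order at most $N_j+2$, for each $t,j$.*

*Proof.* Let $C_{t,j}$ consist of the points $(y,d,\delta,\rho)$ for which some $(s,Y)$ satisfies (10), (12), and $\rho\le(\alpha\delta-s)/\beta$. This set is convex. It contains each elementary point, with $s=\delta^2$ and $Y=yy^\top$.

Given a point of $C_{t,j}$, define $r(\omega)=(\alpha-h'(\omega))/\beta$. By Lemma 3 this is a schedule, and its sale probability is $h'(\omega)$. The first two conditions of (6) hold because $h(y_e)\le d_e$ and $h(1)=\delta$. By Lemma 4,

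$$
\int_0^1f(r(\omega))\,d\omega=\frac{\alpha\delta-\int_0^1(h')^2}{\beta}\ge\frac{\alpha\delta-s}{\beta}\ge\rho.
$$

Thus $C_{t,j}$ is admissible, and Propositions 1 and 2 give (i) and (ii). Part (iii) follows from Lemma 2 by conic duality; see Appendix A. ∎

The decomposition bounds of Ke et al. (2019, Section 7) come from separable functions that satisfy the ALP constraints. Hence $z^S$ is at least as tight as each of them.

The improvement over the affine bound can be strict. Take one resource and one product, with $c_1=2$, $T=3$, and $\alpha=\beta=1$. The affine reduction allows the unconstrained sale probability $1/2$ in every period, so $z^A=3/4$. With one resource every function is separable, so (1) gives $z^S=v_1(2)=\tfrac12+\tfrac14(57/64)^2<0.699$.

## 5. Second Order Cone Formulations

It is natural to ask whether second order cones can replace (12). Section 5.1 gives an exact SOCP, which has polynomial size when each product uses a bounded number of resources. Section 5.2 shows that its exponential dependence on that number is unavoidable in exact descriptions of the feasible region.

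### 5.1 A Formulation with One Cone per Inventory Cell

Fix $t$ and $j$. Each $\kappa\in\prod_{i\in I_j}K_i$ indexes the cell of states with $\kappa_i^-<x_i\le\kappa_i$ for $i\in I_j$. Introduce $p_\kappa,q_\kappa,s_\kappa\ge0$, and require

$$
\begin{gathered}
q_\kappa^2\le p_\kappa s_\kappa,\qquad q_\kappa\le\alpha p_\kappa,\qquad\rho\le\sum_\kappa\frac{\alpha q_\kappa-s_\kappa}{\beta},\qquad y_{i,0}\ge0,\qquad d_{i,0}=0,\\
\sum_{\kappa:\kappa_i=k}p_\kappa\le y_{i,k}-y_{i,k^-},\qquad d_{i,k}=\sum_{\kappa:\kappa_i\le k}q_\kappa\qquad(i\in I_j,\ k\in K_i).
\end{gathered}\tag{13}
$$

**Proposition 4.** *Under linear independent demand, (13) defines an admissible set. Hence $z^K$ is the value of an SOCP with $\prod_{i\in I_j}|K_i|$ cones for each $t,j$.*

*Proof.* The set is convex. For an elementary point whose state lies in a cell, put $(p_\kappa,q_\kappa,s_\kappa)=(1,\lambda,\lambda^2)$ on that cell and zero elsewhere. If the product is unavailable in that state, set all these variables to zero.

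Conversely, take a solution of (13). For each $\kappa$ with $p_\kappa>0$, give weight $p_\kappa$ to the elementary point with inventories $\kappa$ and sale probability $q_\kappa/p_\kappa$. The residual $y_{i,k}-\sum_{\kappa:\kappa_i\le k}p_\kappa$ is nonnegative and nondecreasing in $k$, and it equals $1-\sum_\kappa p_\kappa$ at $k=c_i$. The remaining weight can therefore be placed on a point $(y',0,0,0)$ with $y'\in[0,1]^{E_j}$, which the null price supports. This combination reproduces $(y,d,\delta)$ and has revenue at least $\rho$. Lemma 1 completes the proof. ∎

When $K_i=\{c_i\}$ there is one cell. Its cone is the constraint $\delta^2\le sz$ of Ke et al. (2019), with $z=p_\kappa$.

### 5.2 A Lower Bound on the Number of Cones

Reformulations often impose monotonicity properties of optimal solutions, and we allow for this. Let $\mathcal F$ be the feasible region of $(\mathbf P)^S$. Let $\mathcal F^\circ$ consist of those points of $\mathcal F$ whose marginal values $V_{t,i,k}$ are nonnegative and nonincreasing in both $k$ and $t$.

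**Proposition 5.** *Consider one product that uses all $m$ resources, with $T\ge3$ and demand $\lambda(r)=1-r$ in every period. Suppose a set $\mathcal G$ with $\mathcal F^\circ\subseteq\mathcal G\subseteq\mathcal F$ is the projection of a system of finitely many linear constraints and $M$ second order cone constraints of arbitrary dimensions. Then*

$$
M\ge\prod_{i=1}^mc_i .
$$

*For $T=3$, the set $\mathcal F$ has such a description with $1+\prod_ic_i$ cones.*

The proof is in Appendix B. With all breakpoints, the feasible region of $(\mathbf P)^K$ lies between $\mathcal F^\circ$ and $\mathcal F$. By Proposition 3(iii), it is described by at most $T$ matrix inequalities of order at most $2+\sum_ic_i$. When all capacities equal two, the comparison is between matrices of order $2m+2$ and at least $2^m$ cones.

## 6. Other Independent Demand Functions

### 6.1 Piecewise Linear Demand and Restricted Price Sets

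Suppose each $\mathcal M_{t,j}$ is a finite union of arcs

$$
\{(\lambda,\ \phi^p\lambda-\gamma^p\lambda^2):\underline\lambda^p\le\lambda\le\overline\lambda^p\},\qquad\gamma^p\ge0.\tag{14}
$$

A strictly decreasing linear piece of a demand curve gives one arc. A single price, including the null price, gives a degenerate arc. Thus (14) covers decreasing piecewise linear demand, price floors and ceilings, and finite price menus.

We use the standard disjunctive construction (Ceria and Soares 1999). For each arc, introduce a weight $w^p\ge0$ and variables $(y^p,d^p,\delta^p,s^p,Y^p)$. Require them to satisfy (10) and (12), with the bounds of that arc and with the constant $1$ replaced by $w^p$. Link the copies by

$$
\sum_pw^p=1,\qquad(y,d,\delta)=\sum_p(y^p,d^p,\delta^p),\qquad\rho\le\sum_p(\phi^p\delta^p-\gamma^ps^p).
$$

**Proposition 6.** *Under (14), this system defines an admissible set. Hence the conclusions of Proposition 3 hold for the resulting SDP, with one matrix inequality of order $N_j+2$ per period, product, and arc.*

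*Proof.* The set is convex. It contains each elementary point, obtained by putting all weight on an arc that contains its pair $(\lambda,f)$.

Now take any solution. If $w^p=0$, the constraints force $y^p=d^p=0$, $\delta^p=0$, and $s^p\ge0$, so this arc contributes no positive revenue. If $w^p>0$, divide its variables by $w^p$. Lemmas 3 and 4 give a schedule on arc $p$ that supports the rescaled point with revenue $(\phi^p\delta^p-\gamma^ps^p)/w^p$. Lemma 1 combines these schedules. ∎

### 6.2 General Demand

For an arbitrary compact $\mathcal M_{t,j}$, let $[0,\overline\lambda]$ be the range of sale probabilities in its convex hull. Define

$$
R(\lambda)=\max\{f:(\lambda,f)\in\operatorname{conv}\mathcal M_{t,j}\},
$$

which is continuous and concave on this interval. For a solution of (10) with $\underline\lambda=0$, let

$$
\Phi_{t,j}(y,d,\delta)=\int_0^1R(h'(\omega))\,d\omega .
$$

Evaluating $\Phi_{t,j}$ takes one planar convex hull computation and at most $N_j+1$ evaluations of $R$.

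**Proposition 7.** *For every demand model of Section 2, $\Phi_{t,j}$ is concave. Moreover, $z^K$ is the supremum of $\sum_{t,j}\Phi_{t,j}$ subject to $g_1=0$, (5), (7), and (10). This program has $O\big(T\sum_i|K_i|+T\sum_jN_j\big)$ variables and linear constraints.*

*Proof.* We show that a point satisfying (10) is supported exactly when $\rho\le\Phi_{t,j}$. By Lemma 1, the hypograph of $\Phi_{t,j}$ is then convex and admissible, and Proposition 1 applies.

Suppose a schedule supports the point. The function $q\mapsto\int_0^q\lambda(r(\omega))\,d\omega$ is convex and lies on or below the points that define $h$. It is therefore at most $h$, with equality at both endpoints. Both derivatives are nondecreasing, so the Hardy–Littlewood–Pólya majorization inequality gives $\int_0^1R(\lambda(r(\omega)))\,d\omega\le\int_0^1R(h')$. Since $f(r)\le R(\lambda(r))$, we obtain $\rho\le\Phi_{t,j}$.

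Conversely, on each linear piece of $h$, write $(h',R(h'))$ as a finite convex combination of attainable pairs, and subdivide the piece accordingly. The resulting prices earn $\Phi_{t,j}$, and their cumulative sale probability equals $h$ at each vertex of $h$. Sorting the steps by sale probability makes the cumulative function convex and cannot increase it. It is then at most $h$ at the vertices, and hence everywhere. The sorted schedule satisfies (6) whenever $\rho\le\Phi_{t,j}$. ∎

## 7. Conclusion

Under linear or piecewise linear independent demand, the best separable ALP bound and its inventory-dependent bid prices can be obtained from one SDP of polynomial size, without discretizing prices. Second order cones give a compact exact description when products use few resources, but not on general networks.

We have not studied running times or the revenue of the resulting policies. The lower bound concerns exact descriptions of the feasible region, and it does not rule out small approximate formulations. For breakpoint sets other than the two in Proposition 2, concavity is imposed as part of the approximation. Demand with cross-price effects is not covered, because our reduction chooses each product's schedule separately.

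## Appendix A. Proof of Proposition 3(iii)

We record a standard consequence of conic duality. Consider a nonempty set $Z=\{z:A_q(z)\in\mathcal K_q\text{ for all }q\}$. Here the finitely many maps $A_q$ are affine, and each $\mathcal K_q$ is $\mathbb R_+$, a second order cone, or a semidefinite cone. Equations are written as pairs of inequalities.

**Lemma 5.** *The description of $Z$ can be modified, without adding or enlarging any nonlinear cone or changing its type, so that the following holds. An affine function is nonnegative on $Z$ if and only if it equals $\sum_q\langle B_q,A_q(\cdot)\rangle$ for some $B_q\in\mathcal K_q$. The number of added linear constraints is linear in the total dimension of the cones.*

*Proof.* Replace each cone by its smallest face containing $A_q(Z)$, and add equations that restrict $A_q$ to the span of this face. A face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order. A proper face of a second order cone is a ray or $\{0\}$, and it is described by linear constraints. Also add the constraint $1\ge0$.

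A relative interior point of $Z$ now satisfies every nonlinear constraint strictly. Linear constraints need not hold strictly for dual attainment (Rockafellar 1970, Theorem 20.1). Since the cones are self-dual, minimizing the affine function over $Z$ and taking an optimal dual solution gives the representation. The converse is immediate. ∎

Apply Lemma 5 to the system that defines $S_t$, including its auxiliary variables. By Lemma 2, a pair $(\theta,U)$ with $U\ge0$ is feasible exactly when the slack of (8) has such a representation for each $t$. Matching coefficients gives linear equations in $(\theta,U,B)$. Together with the constraints $B_q\in\mathcal K_q$, these form the required system. ∎

## Appendix B. Proof of Proposition 5

Let $\mathcal X^+=\prod_i\{1,\dots,c_i\}$, and write $\hat v$ for the approximation (3). For $x\in\mathcal X^+$ and sale probability $\lambda$, the slack of the ALP constraint in period $T-1$ is

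$$
\sigma_{x,\lambda}=\hat v_{T-1}(x)-\hat v_T(x)-\lambda\Big(1-\lambda-\sum_iV_{T,i,x_i}\Big).
$$

We will construct matrices of rank at most $M$ that approach a nonsingular matrix of order $|\mathcal X^+|$.

**Step 1: Smooth certificates.** Let $Z$ be the set that projects onto $\mathcal G$. Since $\mathcal G\subseteq\mathcal F$, Lemma 5 gives

$$
\sigma_{x,\lambda}(z)=\sum_q\langle B_q(x,\lambda),A_q(z)\rangle,\qquad B_q(x,\lambda)\in\mathcal K_q.\tag{15}
$$

At most $M$ terms use second order cones, and the rest are scalar.

The conditions on the certificates are semialgebraic in $(\lambda,B)$. We may therefore choose each $B_q(x,\cdot)$ to be semialgebraic, and such functions are $C^2$ outside a finite set (van den Dries 1998, Chapters 6 and 7). Their zero sets are finite unions of points and intervals. Hence there is an open interval $\Lambda\subset(0,1/2)$ on which every $B_q(x,\cdot)$ is $C^2$ and is either identically zero or nowhere zero. Fix $\lambda_0\in\Lambda$.

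Drop any term whose certificates all vanish on $\mathcal X^+\times\Lambda$. If all certificates of a term on this set lie on one ray $\mathbb R_+B$, rewrite it as a scalar term, with $\langle B,A_q\rangle$ in place of $A_q$.

The sum of two nonparallel vectors in a second order cone is an interior point. So for each remaining $q$, some finite sum of the vectors $B_q(x,\lambda)$ is interior to $\mathcal K_q$. All terms of (15) are nonnegative on $Z$. It follows that $A_q(z)$ is bounded on any subset of $Z$ on which the slacks are bounded.

**Step 2: Test points.** Fix $\varepsilon\in(0,1/2]$. Let $b_i=\varepsilon^i$ and $a_i=b_i^2+2b_i\sum_{l>i}b_l$. For $u\in\mathcal X^+$ and any state $x$, define

$$
\zeta_i=\mathbf 1\{\max(x_i,1)<u_i\},\qquad\mu=\sum_ib_i\zeta_i,\qquad\nu=\sum_ia_i\zeta_i .
$$

Since $\sum_{l>i}b_l\le2\varepsilon b_i$,

$$
0\le\nu-\mu^2=2\sum_{i<l}b_ib_l\zeta_i(1-\zeta_l)\le4\varepsilon\mu^2.\tag{16}
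$$

For $x\in\mathcal X^+$, we have $\mu=\nu=0$ if $x\ge u$, and $\mu>0$ otherwise.

For small $\eta>0$, define separable functions by

$$
\begin{gathered}
\hat v_T(\mathbf 0)=\tfrac14,\qquad V_{T,i,k}=\frac{1-2\lambda_0}{m}+2\eta b_i\mathbf 1\{k<u_i\},\\
\hat v_{T-1}=\hat v_T+\lambda_0^2-2\lambda_0\eta\mu+\eta^2\nu,\qquad\hat v_t=\hat v_{t+1}+\tfrac14\quad(t<T-1).
\end{gathered}
$$

For $x\in\mathcal X^+$, substitution gives

$$
\sigma_{x,\lambda_0+\eta\tau}=\eta^2(\tau^2+2\mu\tau+\nu),\tag{17}
$$

which is nonnegative for all real $\tau$ by (16). If $x$ has a zero coordinate, its constraint in period $T-1$ is $\hat v_{T-1}(x)\ge\hat v_T(x)$. This holds because the difference equals the slack at the state $\max(x,\mathbf 1)$ with $\lambda=0$.

The marginal values of $\hat v_{T-1}$ and $\hat v_T$ differ only at $k=u_i\ge2$. There the former is larger by $2\lambda_0\eta b_i-\eta^2a_i$, which lies in $[0,2\eta b_i]$ for small $\eta$. All marginal values are therefore nonnegative and nonincreasing in $k$ and $t$. The constraints in the other periods hold because revenue per period is at most $1/4$.

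So $\hat v\in\mathcal F^\circ$. Choose a point $z(u,\eta)\in Z$ that projects to it.

**Step 3: Passing to a limit.** Write $A_q^\eta=A_q(z(u,\eta))$. By Step 1, these vectors are bounded as $\eta\to0$. Taylor's theorem gives, for each fixed $\tau$,

$$
\frac{\langle B_q(x,\lambda_0+\eta\tau),A_q^\eta\rangle}{\eta^2}
=\frac{\langle B_q,A_q^\eta\rangle}{\eta^2}+\tau\frac{\langle B_q',A_q^\eta\rangle}{\eta}+\frac{\tau^2}{2}\langle B_q'',A_q^\eta\rangle+o(1),
$$

where $B_q$ and its derivatives on the right are evaluated at $(x,\lambda_0)$. By (15) and (17), the left side lies in $[0,\tau^2+2\mu\tau+\nu]$ for small $\eta$. Taking $\tau=0$ and $\tau=1$ shows that all three coefficients are bounded.

Pass to a sequence $\eta\to0$ along which these coefficients converge and $A_q^\eta\to A_q^0(u)$, for all $q,u,x$. We obtain nonnegative quadratics

$$
\xi_q(u,x)+\chi_q(u,x)\tau+\pi_q(u,x)\tau^2,\qquad\pi_q(u,x)=\tfrac12\langle B_q''(x,\lambda_0),A_q^0(u)\rangle,
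$$

whose sum over $q$ is $\tau^2+2\mu\tau+\nu$. Define matrices indexed by $\mathcal X^+\times\mathcal X^+$:

$$
W_q(u,x)=\pi_q(u,x)\,\mathbf 1\{\xi_q(u,x)=0\},\qquad W=\sum_qW_q .
$$

If $x\ge u$, then $\nu=0$, so every $\xi_q(u,x)$ is zero and $W(u,x)=1$.

Now suppose $x\not\ge u$. A nonnegative quadratic with $\xi_q=0$ also has $\chi_q=0$. Hence $W(u,x)\tau^2\le\tau^2+2\mu\tau+\nu$ for all $\tau$. Taking $\tau=-\mu\ne0$ and using (16) gives $0\le W(u,x)\le4\varepsilon$.

Thus $W$ is within $4\varepsilon$, entry by entry, of the matrix $\mathbf 1\{x\ge u\}$. In lexicographic order that matrix is triangular with unit diagonal. For small enough $\varepsilon$, it follows that $\operatorname{rank}W=\prod_ic_i$.

**Step 4: Each cone contributes rank at most one.** Let $\bar B_q=\sum_xB_q(x,\lambda_0)$, which is nonzero by Step 1. Equation (17) at $\tau=0$ implies $\langle\bar B_q,A_q^0(u)\rangle=0$.

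If $\bar B_q$ is interior to $\mathcal K_q$, then $A_q^0(u)=0$ and $W_q=0$. This covers every scalar term.

Otherwise $\bar B_q$ spans an extreme ray of a second order cone. This has two consequences.

- The vectors of the cone orthogonal to $\bar B_q$ form a single ray $\mathbb R_+w_q$. Hence $A_q^0(u)=\ell_q(u)w_q$ for a scalar $\ell_q(u)$.
- Each $B_q(x,\lambda_0)$ equals $\gamma_q(x)\bar B_q$ with $\gamma_q(x)\ge0$. Hence $\xi_q(u,x)=\gamma_q(x)\bar\xi_q(u)$, where $\bar\xi_q(u)=\sum_x\xi_q(u,x)$.

If $\gamma_q(x)=0$, then $B_q(x,\cdot)$ vanishes on $\Lambda$, so $B_q''(x,\lambda_0)=0$. Therefore, for all $u$ and $x$,

$$
W_q(u,x)=\Big[\ell_q(u)\,\mathbf 1\{\bar\xi_q(u)=0\}\Big]\cdot\Big[\tfrac12\langle B_q''(x,\lambda_0),w_q\rangle\Big].
$$

This matrix has rank at most one. Consequently $M\ge\operatorname{rank}W=\prod_ic_i$.

**The upper bound for $T=3$.** For every real $a$,

$$
\max_{0\le\lambda\le1}(a\lambda-\lambda^2)=\min_w\big\{w^2/4+(a-w)^+\big\}.
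$$

So the ALP constraints for one period and one state in $\mathcal X^+$ can be written with one cone and linear constraints. Period 1 has one such state, and period 2 has $\prod_ic_i$. The constraints at states with a zero coordinate are linear. So are those in period 3, because $\hat v_4=0$. ∎
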